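# Precision Neural Networks Beyond Gaussian Data: Six Moments Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision Neural Networks (PNNs) learn their graph by solving a graphical lasso that is constrained in spectral norm and pulled toward a task-aware matrix. Existing guarantees assume Gaussian data and give a statistical error of order $\sqrt{(N+S)\log N/T}$, for $N$ nodes, $S$ nonzero off-diagonal entries and $T$ samples. We prove that the same estimator attains the smaller error $\sqrt{(N+S\log(eN^2/(N+S)))/T}$ when the coordinates merely have bounded sixth moments. The data are not truncated, and no relation between $N$ and $T$ is required. We also sharpen the task-induced bias. For every moment order $q>4$, we determine the worst-case risk up to constants whenever it is below a constant. In particular, six moments are necessary for this estimator, however its penalty is tuned. The key observation is that heavy tails perturb the sample covariance by a matrix of small *nuclear* norm, which the spectral constraint renders harmless.

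## 1. Introduction

Precision matrices provide sparse graphs for learning from brain, sensor and financial data. Cavallo, Rey, Marques and Isufi [1] introduced PNNs, which perform convolutions on this graph and estimate it together with the network weights. Their main theorem builds on [3]. For Gaussian observations, it states that with probability tending to one each graph update $\hat\Theta$ satisfies

$$\|\hat\Theta-\Theta_0\|_F\le m_1\sqrt{\frac{(N+S)\log N}{T}}+m_2\|\tilde\Theta-\Theta_0\|_*^{1/2},\tag{1}$$

where $\Theta_0$ is the true precision and $\tilde\Theta$ is the current task-aware matrix. Their later paper [2] keeps the Gaussian assumption and the first term, and replaces the second by a multiple of $\|\hat\Theta-\tilde\Theta\|_F$.

Real measurements often have heavier tails. With finitely many moments, the known guarantees for methods based on the sample covariance deteriorate polynomially in the dimension. This is the case for the graphical lasso [4, 5]. The CLIME estimator keeps its Gaussian rate under $q$ moments when $N\lesssim T^a$ for some $a<q/4-1$ [6], so six moments call for more than $N^2$ samples. The closest analysis to ours is that of Chen, Xu and Wu [7], who study covariance thresholding and the graphical lasso. Their Frobenius risk bound at threshold $\lambda$ contains a tail term $N^2\lambda^{2-q/2}T^{1-q/2}$. The usual remedy is to change the method, replacing the sample covariance by a robust estimate, after which four moments suffice [8, 9].

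We show that the PNN update needs no such change once six moments are bounded. Large entries of $xx^\top$ can be numerous, but their excess over a threshold has small nuclear norm. Since the update is bounded in spectral norm, this excess has little effect on it, and the tail term becomes linear in $N$. Our contributions are the following.

**(C1)** We prove a finite-sample bound that implies (1) and the precision bound of [2], with six moments in place of Gaussianity. It also removes the logarithm multiplying $N$, reduces the one multiplying $S$, and has a smaller task bias.

**(C2)** We give matching lower bounds for every $q>4$. They identify the sample complexity of the update and show that six is the exact moment threshold.

**(C3)** We show that the spectral constraint is responsible for this behavior: without it, the result fails for every finite number of moments.

## 2. Task-Aware Precision Estimation

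We first recall the estimator of [1] and state our data model.

**Preliminaries.** Let $x_1,\dots,x_T\in\mathbb R^N$ be i.i.d. and zero-mean, with entries $x_{tj}$, covariance $C_0$ and precision $\Theta_0=C_0^{-1}$. The sample covariance is $C=T^{-1}\sum_tx_tx_t^\top$, and its error is $\Xi=C-C_0$. For a matrix $A$, we write $A_{\mathcal D}$ and $A_{\bar{\mathcal D}}$ for its diagonal and off-diagonal parts. The norms $\|A\|_1,\|A\|_\infty$ are entrywise, while $\|A\|_2,\|A\|_F,\|A\|_*$ are the spectral, Frobenius and nuclear norms. The map $\operatorname{soft}_u(a)=\operatorname{sign}(a)(|a|-u)_+$ acts entrywise.

**Estimator definition.** Given $\tilde\Theta\in\mathbb R^{N\times N}$, the graph update is the unique minimizer

$$\hat\Theta=\operatorname*{argmin}_{0\prec\Theta\preceq MI}\ \operatorname{tr}(C\Theta)-\log\det\Theta+\lambda\|\Theta_{\bar{\mathcal D}}\|_1+\frac\rho2\|\Theta-\tilde\Theta\|_F^2 .\tag{2}$$

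This is Step 1 of [1], with $\epsilon=0$ as in their theorem and $\rho=\gamma/(1-\alpha)$ in their notation. The other steps of their algorithm affect (2) only through $\tilde\Theta$. We let this matrix depend arbitrarily on the data and the labels.

**Data model.** For $q>4$ and $0\le S\le N(N-1)$, let $\mathcal P_q$ be the set of zero-mean laws such that

$$\max_j\mathbb E|x_{tj}|^q\le\nu^{q/2},\qquad C_0\succeq k_{\min}I,$$

and $\Theta_0$ has at most $S$ nonzero off-diagonal entries. The coordinates need not be independent, and we assume no upper bound on $\|C_0\|_2$. The Gaussian laws of [1], which satisfy $C_0\preceq k_{\max}I$, belong to $\mathcal P_q$ with $\nu=qk_{\max}$. As in [2], we take $M\ge1/k_{\min}$, so that $\Theta_0$ is feasible. We use the quantities

$$\kappa=\frac{k_{\min}}M,\qquad \ell=\log\frac{eN^2}{N+S},\qquad \varphi(\lambda)=N(\lambda T)^{1-q/2}\min\{1,N\lambda\}.$$

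**Connection to PNN filters.** If a frequency response $h$ is $P$-Lipschitz on $[0,M]$, then $\|h(\hat\Theta)-h(\Theta_0)\|_F\le P\|\hat\Theta-\Theta_0\|_F$. For a fresh input whose covariance is bounded in spectral norm, the mean squared output error per node is therefore of order at most $P^2\|\hat\Theta-\Theta_0\|_F^2/N$. Frobenius bounds are thus informative even when $N\gg T$.

## 3. Estimation Error under Finite Moments

The proof of (1) relies on all entries of $\Xi$ being of order at most $\lambda$. This is false for heavy-tailed data in high dimension, so we describe $\Xi$ differently. In this section, constants hidden in $\lesssim$ depend only on $q,\nu,k_{\min},M$.

### 3.1. Decomposition of the Sample Covariance

Entrywise thresholding can greatly increase the rank of $xx^\top$. Its nuclear norm nevertheless obeys a bound whose constant does not depend on the dimension.

**Lemma 1.** *For all $x\in\mathbb R^N$, $u>0$ and $q>2$,*

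$$\|\operatorname{soft}_u(xx^\top)\|_*\le\frac{u^{1-q/2}}{q-2}\sum_{j=1}^N|x_j|^q .$$

The right-hand side sums over nodes rather than pairs of nodes. This leads to the following decomposition.

**Lemma 2.** *For each $q>4$ there is $c_0=c_0(q)\ge16$ with the following property. If the law of the data is in $\mathcal P_q$ and $\lambda\ge c_0\nu\sqrt{\ell/T}$, then $\Xi=A+B+H$ for random matrices satisfying*

$$A_{\mathcal D}=0,\qquad\|A\|_\infty\le\frac\lambda2,\qquad\mathbb E\big[\|B\|_F^2+\|H\|_*\big]\lesssim\frac{N+S}T+\varphi(\lambda).$$

**Proof.** Both lemmas are proved in Appendix B.

Each part is handled by one ingredient of (2): $A$ by the $\ell_1$ penalty, $B$ by the curvature of the objective, and $H$ by the spectral constraint.

### 3.2. Theoretical Analysis

We now bound the error of (2) for all task-aware matrices at once.

**Theorem 1.** *Let $q>4$, let the law of the data be in $\mathcal P_q$, and let $\lambda\ge c_0\nu\sqrt{\ell/T}$. For all $N$ and $T$ there is a random variable $R\ge0$, not depending on $\rho$ or $\tilde\Theta$, with*

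$$\mathbb ER^2\lesssim\frac{N+S}T+\varphi(\lambda),\tag{3}$$

*such that the following holds for every sample. Take any $\rho\ge0$, any $\tilde\Theta$, and any splitting $\tilde\Theta-\Theta_0=D_0+D_1+D_2$ in which $D_0$ has zero diagonal and $\rho\|D_0\|_\infty\le\lambda/2$. Set $\mathcal E=2\lambda\sqrt S/\kappa+R$ and $\theta=\rho/(\kappa+\rho)$. Then*

$$\|\hat\Theta-\Theta_0\|_F\le\sqrt{1-\theta}\;\mathcal E+\theta\|D_1\|_F+\sqrt{\theta M\|D_2\|_*},\tag{4}$$

$$\|\hat\Theta-\Theta_0\|_F\le\mathcal E+\frac\rho\kappa\|\hat\Theta-\tilde\Theta\|_F .\tag{5}$$

*In particular, if $q\ge6$ and $\lambda=c_0\nu\sqrt{\ell/T}$, then*

$$\mathbb E\,\mathcal E^2\lesssim\frac{N+S\log\big(eN^2/(N+S)\big)}T .\tag{6}$$

**Proof.** See Appendix A.

Theorem 1 contains the earlier guarantees. Take $q=6$ and $\lambda=Q\sqrt{\log N/T}$ with a large constant $Q$, as in [2] and in the proof in [1]. Then $\varphi(\lambda)\lesssim N/T$. By Markov's inequality, $\mathcal E\lesssim\sqrt{(N+S)\log N/T}$ with probability at least $1-1/\log N$. On this event, (4) with $D_0=D_1=0$ gives (1), and (5) gives the bound of [2], simultaneously for all iterations.

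The dimension is unrestricted. When $S\lesssim N$, the squared statistical error per node vanishes as soon as $T\gg\log N$. The branch of $\varphi$ with $N\lambda<1$ is the tail term of [7]. The improvement is that the factor $N\lambda$ is capped at one.

The task bias is also smaller. For $\tilde\Theta=\Theta_0+T^{-1/2}I$, the bias in (1) has order $\sqrt N\,T^{-1/4}$, whereas (4) gives $\sqrt{N/T}$. Off-diagonal errors of $\tilde\Theta$ below $\lambda/(2\rho)$ cost nothing, however many there are. Moreover, $\theta<1$, so the update contracts the error of $\tilde\Theta$ up to the statistical term.

With fewer than six moments, a larger penalty can help. Let $\lambda_*$ solve $S\lambda^2=N(\lambda T)^{1-q/2}$, where $S>0$. For any $q>4$, the choice $\lambda=\max\{c_0\nu\sqrt{\ell/T},\lambda_*\}$ gives

$$\mathbb E\,\mathcal E^2\lesssim\frac{N+S\ell}T+\left(\frac{\sqrt S\,N^{2/(q-2)}}T\right)^{2(q-2)/(q+2)}.\tag{7}$$

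## 4. Tightness Results

This section has two objectives: **(O1)** to show that the rate and the moment condition of Theorem 1 are sharp, and **(O2)** to show that the spectral constraint is needed.

### 4.1. Rate and Moment Threshold

To isolate the statistical error, we give the update the ideal matrix $\tilde\Theta=\Theta_0$.

**Theorem 2.** *Fix $q>4$, $\rho\ge0$, $\nu=4q$, $k_{\min}=1/2$ and $M\ge2$. Let $N\ge16$, $2\le S\le N(N-1)$ and $\tilde\Theta=\Theta_0$. There is $c=c(q,\rho)>0$ such that the following hold.*

*(a) For every $\lambda\ge c_0\nu\sqrt{\ell/T}$,*

$$\sup_{\mathcal P_q}\mathbb E\|\hat\Theta-\Theta_0\|_F^2\ge c\min\Big\{1,\ \frac NT+S\lambda^2+\varphi(\lambda)\Big\}.$$

*(b) If $N,T\to\infty$ with $T=o(\sqrt S\,N^{2/(q-2)})$, there are laws in $\mathcal P_q$ under which*

$$\mathbb P\Big(\inf_{\lambda\ge0}\|\hat\Theta-\Theta_0\|_F\ge\frac1{12+2\rho}\Big)\to1 .$$

*(c) Every estimator based on $x_1,\dots,x_T$ alone has mean squared Frobenius error at least $c\min\{1,(N+S\ell)/T\}$ under some Gaussian law in $\mathcal P_q$.*

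**Proof.** See Appendix C.

Part (a) matches Theorem 1 for each admissible $\lambda$, whenever the bound is at most one. Part (c) is a standard Fano bound. It shows that, in the same range, (6) cannot be improved even for Gaussian data. Combining (b) and (c) with (7), the number of samples that the best-tuned update needs for Frobenius consistency has order

$$T_*=N+S\ell+\sqrt S\,N^{2/(q-2)} .$$

For $q\ge6$ the last term is at most $N+S$. For $q<6$ and $S=N$ it is a power of $N$ larger than one, for example $N^{7/6}$ when $q=5$. Hence, if $q<6$, $S=N$ and $T\asymp N\log^2N$, the right-hand side of (1) tends to zero while the error stays bounded away from zero for every $\lambda$ **(O1)**.

### 4.2. Role of the Spectral Constraint

Spectral constraints have been used to make the graphical lasso strongly convex [10]. Here the constraint also limits the effect of outliers.

**Proposition 1.** *Fix any $q\ge6$, and let $T\to\infty$ with $N\ge T^{2q+1}$. There are laws with independent coordinates, $C_0=I$ and $\mathbb E|x_{tj}|^q\le2$ under which the following holds with probability tending to one. For every $\lambda>0$, any solution of (2) with $\rho=0$ and $M=\infty$ has at least $N/2$ diagonal entries of size at least $T/(6\lambda)$.*

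**Proof.** See Appendix D.

On these data, the ordinary graphical lasso has squared error per node of order at least $T^2$ for all $\lambda\le1$. With any fixed $M\ge1$ and the penalty used in (6), the mean squared error per node is $O(1/T)$ **(O2)**.

## 5. Conclusion

We showed that the PNN graph update attains the optimal Gaussian rate under six moments and that fewer moments do not suffice. The upper bound holds in every dimension and has a smaller task bias than (1). As in [1, 2], the results concern the exact minimizer of the update. Open questions include the range $q\le4$, dependent observations, and matching lower bounds when the total error exceeds a constant.

## References

[1] A. Cavallo, S. Rey, A. G. Marques, and E. Isufi, "Precision neural networks: Joint graph and relational learning," arXiv:2509.14821, 2025.

[2] A. Cavallo, S. Rey, A. G. Marques, and E. Isufi, "Joint precision neural networks: Task-aware dependency and predictive learning," arXiv:2610.06023, 2026.

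[3] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Stat.*, vol. 2, 2008.

[4] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electron. J. Stat.*, vol. 5, 2011.

[5] P. Graczyk, B. Kołodziejek, H. Nakashima, and M. Wilczyński, "From graphical lasso to atomic norms: High-dimensional pattern recovery," arXiv:2506.13353, 2025.

[6] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

[7] X. Chen, M. Xu, and W. B. Wu, "Covariance and precision matrix estimation for high-dimensional time series," *Ann. Statist.*, vol. 41, 2013.

[8] M. Avella-Medina, H. S. Battey, J. Fan, and Q. Li, "Robust estimation of high-dimensional covariance and precision matrices," *Biometrika*, vol. 105, 2018.

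[9] Y. Ke, S. Minsker, Z. Ren, Q. Sun, and W.-X. Zhou, "User-friendly covariance estimation for heavy-tailed distributions," *Statist. Sci.*, vol. 34, 2019.

[10] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, vol. 45, 2017.

[11] A. B. Aleksandrov and V. V. Peller, "Operator Lipschitz functions," *Russian Math. Surveys*, vol. 71, 2016.

[12] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Ann. Appl. Probab.*, vol. 18, 2008.

[13] P. C. Bellec, G. Lecué, and A. B. Tsybakov, "Slope meets Lasso: Improved oracle bounds and optimality," *Ann. Statist.*, vol. 46, 2018.

[14] P. Massart, *Concentration Inequalities and Model Selection*, Springer, 2007.

## Appendix A. Proof of Theorem 1

We use the four-term division of [1], applied to the optimality condition instead of the objective. The pairing of nuclear and spectral norms is used in [1] for the task term. We also apply it to the sampling error.

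Let $\Delta=\hat\Theta-\Theta_0$ and $\delta=\|\Delta\|_F$. Both $\hat\Theta$ and $\Theta_0$ lie between $0$ and $MI$, so $\|\Delta\|_2\le M$. Since $\Theta_0$ is feasible, there is a subgradient $Z$ of $\Theta\mapsto\|\Theta_{\bar{\mathcal D}}\|_1$ at $\hat\Theta$ such that

$$\underbrace{\langle\Xi,\Delta\rangle}_{\text{Term 1}}+\underbrace{\langle C_0-\hat\Theta^{-1},\Delta\rangle}_{\text{Term 2}}+\underbrace{\lambda\langle Z,\Delta\rangle}_{\text{Term 3}}+\underbrace{\rho\langle\hat\Theta-\tilde\Theta,\Delta\rangle}_{\text{Term 4}}\le0 .$$

**Term 1.** By Lemma 2 and norm duality,

$$\langle\Xi,\Delta\rangle\ge-\tfrac\lambda2\|\Delta_{\bar{\mathcal D}}\|_1-\|B\|_F\,\delta-M\|H\|_* .$$

**Term 2.** Since $C_0-\hat\Theta^{-1}=C_0\Delta\hat\Theta^{-1}$, this term equals

$$\operatorname{tr}(C_0\Delta\hat\Theta^{-1}\Delta)\ge k_{\min}\operatorname{tr}(\Delta\hat\Theta^{-1}\Delta)\ge\kappa\delta^2 .$$

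**Term 3.** Let $\mathcal S$ be the off-diagonal support of $\Theta_0$. Then

$$\langle Z,\Delta\rangle\ge\|\hat\Theta_{\bar{\mathcal D}}\|_1-\|(\Theta_0)_{\bar{\mathcal D}}\|_1\ge\|\Delta_{\bar{\mathcal D}}\|_1-2\|\Delta_{\mathcal S}\|_1\ge\|\Delta_{\bar{\mathcal D}}\|_1-2\sqrt S\,\delta .$$

**Term 4.** We have $\hat\Theta-\tilde\Theta=\Delta-D_0-D_1-D_2$, so this term is at least

$$\rho\delta^2-\tfrac\lambda2\|\Delta_{\bar{\mathcal D}}\|_1-\rho\|D_1\|_F\,\delta-\rho M\|D_2\|_* .$$

**Final bound.** When the four bounds are added, the $\ell_1$ norms cancel, leaving

$$(\kappa+\rho)\delta^2\le\big(2\lambda\sqrt S+\|B\|_F+\rho\|D_1\|_F\big)\delta+M\|H\|_*+\rho M\|D_2\|_* .$$

Define $R=\|B\|_F/\kappa+\sqrt{M\|H\|_*/\kappa}$, which satisfies (3) by Lemma 2. For $a,b,b'\ge0$, the inequality $\delta^2\le a\delta+b+b'$ implies $\delta\le a+\sqrt b+\sqrt{b'}$. Together with $1/(\kappa+\rho)=(1-\theta)/\kappa$ and $1-\theta\le\sqrt{1-\theta}$, this gives (4). Bounding Term 4 from below by $-\rho\|\hat\Theta-\tilde\Theta\|_F\,\delta$ instead gives (5) in the same way.

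Finally, if $q\ge6$, then $\lambda T\gtrsim\sqrt T$ yields $\varphi(\lambda)\lesssim N/T$, and (6) follows. $\blacksquare$

## Appendix B. Proofs of Lemmas 1 and 2

### B.1. Proof of Lemma 1

We write the matrix as an integral of rank-one matrices, a standard device for Schur multipliers (see [11]).

The function $f(y)=(e^y-1)_+e^{-qy/2}$ is continuous and integrable. With $z=q/2+\mathrm i\omega$, its Fourier transform is

$$\int_0^\infty(e^y-1)e^{-zy}\,dy=\frac1{z(z-1)},$$

which is integrable in $\omega$. Fourier inversion at $y=\log r$ gives the classical Mellin formula

$$(r-1)_+=\frac1{2\pi}\int_{\mathbb R}\frac{r^z}{z(z-1)}\,d\omega,\qquad r>0 .$$

Let $b_z\in\mathbb C^N$ have entries $\operatorname{sign}(x_j)|x_j|^z$, taken to be zero when $x_j=0$. Setting $r=|x_ix_j|/u$ and multiplying by $u\operatorname{sign}(x_ix_j)$ gives

$$\operatorname{soft}_u(xx^\top)=\frac1{2\pi}\int_{\mathbb R}\frac{u^{1-z}}{z(z-1)}\,b_zb_z^\top\,d\omega .$$

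We have $\|b_zb_z^\top\|_*=\|b_z\|_2^2=\sum_j|x_j|^q$ and $|u^{1-z}|=u^{1-q/2}$. The claim follows from the triangle inequality and

$$\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|z(z-1)|}\le\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{(q/2-1)^2+\omega^2}=\frac1{q-2}.\qquad\blacksquare$$

### B.2. Proof of Lemma 2

The bound on small products below uses the self-normalization argument of [12]. The idea of lowering the logarithm in the penalty to account for sparsity comes from sparse regression [13].

Dividing the data by $\sqrt\nu$ and $\lambda$ by $\nu$ changes $\varphi$ by at most a constant factor, so we assume $\nu=1$. Set

$$\beta=\tfrac12\big(\tfrac1q+\tfrac14\big),\quad\tau=T^\beta,\quad n_0=\Big\lceil\frac4{\beta q-1}\Big\rceil,\quad c_0=16n_0,\quad u=\frac{\lambda T}{16n_0}.$$

Since $1/q<\beta<1/4$ and $\ell\ge1$, we have

$$u\ge\sqrt T\ge\tau^2,\qquad\tau^{2-q}\le T^{-1/2}\le\lambda/16 .\tag{8}$$

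Let $y_{tj}=x_{tj}\mathbf 1\{|x_{tj}|\le\tau\}$. Call node $j$ *regular* if $|x_{tj}|>\tau$ for fewer than $n_0$ indices $t$, and $\sum_ty_{tj}^4\le2T$.

**Irregular nodes.** By a union bound, the first condition fails with probability at most $(T\tau^{-q})^{n_0}\le T^{-4}$. For the second, the inequality $e^a\le1+(e-1)a$ on $[0,1]$ gives $\mathbb E\exp(y_{tj}^4/\tau^4)\le\exp((e-1)/\tau^4)$. It therefore fails with probability at most $\exp(-(3-e)T^{1-4\beta})$. Hence

$$p_0:=\max_j\mathbb P(j\text{ is irregular})\lesssim T^{-4}.$$

Let $\Pi$ be the coordinate projection onto the regular nodes, and let $\bar\Pi=I-\Pi$. Define

$$G=\Xi-\Pi\Xi\Pi=\bar\Pi\Xi+\Pi\Xi\bar\Pi,$$

so that $\|G\|_*\le2\|\bar\Pi C\|_*+2\|\bar\Pi C_0\|_*$. For any $\Sigma\succeq0$,

$$\|\bar\Pi\Sigma\|_*\le\|\bar\Pi\Sigma^{1/2}\|_F\|\Sigma^{1/2}\|_F=\sqrt{\operatorname{tr}(\bar\Pi\Sigma)\operatorname{tr}\Sigma}.$$

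For $\Sigma\in\{C,C_0\}$ we have $\mathbb E\Sigma_{jj}^2\le1$. By Cauchy–Schwarz, $\mathbb E\operatorname{tr}(\bar\Pi\Sigma)\le N\sqrt{p_0}$ and $\mathbb E\operatorname{tr}\Sigma\le N$. A second application of Cauchy–Schwarz gives

$$\mathbb E\|G\|_*\le4Np_0^{1/4}\lesssim N/T .\tag{9}$$

**Large products.** Let $F=T^{-1}\sum_t\operatorname{soft}_u(x_tx_t^\top)$. Lemma 1 gives

$$\mathbb E\|F\|_*\le Nu^{1-q/2}.\tag{10}$$

For $r=1,2$ we have $|\operatorname{soft}_u(a)|^r\le u^{r-q/2}|a|^{q/2}$. Also $\mathbb E|x_{ti}x_{tj}|^{q/2}\le1$. Adding variance and squared mean yields $\mathbb EF_{ij}^2\le u^{2-q/2}/T+u^{2-q}$. Since $u^{q/2}\ge T$ and $2u/T\le\lambda$,

$$\mathbb E\|F\|_F^2\le2N^2u^{2-q/2}/T\le N\lambda\cdot Nu^{1-q/2}.\tag{11}$$

**Small products.** For $i\ne j$, write $\zeta_t=y_{ti}y_{tj}$. Define $W_{ij}=T^{-1}\sum_t(\zeta_t-\mathbb E\zeta_t)$ if both nodes are regular. All other entries of $W$, including the diagonal, are zero.

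For real $a$ we have $e^{a-a^2/2}\le1+a+a^2/2$. Indeed, the logarithm of the right side minus that of the left side vanishes at zero. Its derivative, $a(1+a/2+a^2/2)/(1+a+a^2/2)$, has the sign of $a$. Using $\mathbb E\zeta_t^2\le1$ and independence over $t$, we obtain for all real $\eta$

$$\mathbb E\exp\Big(\eta\sum_t(\zeta_t-\mathbb E\zeta_t)-\frac{\eta^2}2\sum_t\zeta_t^2-\frac{\eta^2T}2\Big)\le1 .$$

When both nodes are regular, $\sum_t\zeta_t^2\le2T$. Markov's inequality with $\eta=\pm r/3$ then gives $\mathbb P(|W_{ij}|\ge r)\le2e^{-Tr^2/6}$ for $r>0$. Since $T\lambda^2/96\ge\ell$,

$$\mathbb E\|\operatorname{soft}_{\lambda/4}(W)\|_F^2\le N^2\int_0^\infty4r\,e^{-T(r+\lambda/4)^2/6}dr\le\frac{12N^2}Te^{-T\lambda^2/96}\le\frac{12(N+S)}T .\tag{12}$$

**Remainder.** Let $V=(\Pi(\Xi-F)\Pi)_{\bar{\mathcal D}}-W$. Its only possibly nonzero entries have $i\ne j$ with both nodes regular, and there

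$$V_{ij}=\frac1T\sum_t\big[x_{ti}x_{tj}-\operatorname{soft}_u(x_{ti}x_{tj})-\zeta_t\big]+\big(\mathbb E\zeta_1-[C_0]_{ij}\big).$$

If $|x_{ti}|,|x_{tj}|\le\tau$, the summand vanishes because $\tau^2\le u$. There are at most $2n_0$ other indices $t$. For these, $\zeta_t=0$ and the summand has modulus at most $u$. The last term has modulus at most $\tau^{2-q}\,\mathbb E\max\{|x_{1i}|,|x_{1j}|\}^q\le2\tau^{2-q}$. By (8),

$$\|V\|_\infty\le2n_0u/T+2\tau^{2-q}\le\lambda/4 .$$

**Final decomposition.** By construction,

$$\Xi=\big[V+W-\operatorname{soft}_{\lambda/4}(W)\big]+\big[\Xi_{\mathcal D}+\operatorname{soft}_{\lambda/4}(W)\big]+G_{\bar{\mathcal D}}+(\Pi F\Pi)_{\bar{\mathcal D}} .$$

The first bracket is $A$. It has zero diagonal and entries bounded by $\lambda/2$. Assign the second bracket to $B$ and $G_{\bar{\mathcal D}}$ to $H$. Add the last matrix to $H$ if $N\lambda\ge1$, and to $B$ otherwise.

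Multiplication by $\Pi$ increases neither the Frobenius nor the nuclear norm. Deleting the diagonal does not increase the former and at most doubles the latter. The claim follows from $\mathbb E\|\Xi_{\mathcal D}\|_F^2\le N/T$ and (9)–(12). $\blacksquare$

## Appendix C. Proof of Theorem 2

We construct data with a true clique, which a large penalty erases, and with rare outliers, which a small penalty mistakes for a clique. We keep the notation $\Delta,\delta$ of Appendix A. Constants depend only on $q$ and $\rho$.

**Construction.** Let $s$ be the largest integer with $s(s-1)\le S$, so that $2\le s\le N$ and $s^2\asymp S$. Let $w$ equal $s^{-1/2}$ on the first $s$ coordinates and zero elsewhere. Set

$$C_0=I+ww^\top,\qquad\Theta_0=I-\tfrac12ww^\top .$$

Given $a\ge2$ and an integer $1\le n\le N$, define

$$p=\min\Big\{1,\ \frac N{2T},\ \frac N{na^q}\Big\}.$$

With probability $1-p$, let $o=0$. Otherwise, let $o$ have independent symmetric entries $\pm a$ on a uniformly random set of $n$ coordinates, and zeros elsewhere. Then $\mathbb E|o_j|^q\le1$, and $o$ has covariance $\upsilon I$ with $\upsilon=a^2pn/N\le a^{2-q}\le1/4$.

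The observations are independent copies $x_t=g_t+o_t$ of $g+o$, where $g\sim\mathcal N(0,C_0-\upsilon I)$ is independent of $o$. Their covariance is $C_0$. Each coordinate has $L^q$ norm at most $\sqrt{2q}+1\le2\sqrt q$, so the law is in $\mathcal P_q$.

**Optimality condition.** Suppose $\delta\le1/8$. The spectrum of $\hat\Theta$ then lies in $[3/8,9/8]$, so the constraint is inactive. Stationarity reads $\Xi+\lambda Z=-C_0\Delta\hat\Theta^{-1}-\rho\Delta$, where $Z_{\mathcal D}=0$, $\|Z\|_\infty\le1$, and $Z_{ij}=\operatorname{sign}\hat\Theta_{ij}$ on nonzero off-diagonal entries. Hence

$$\|\Xi+\lambda Z\|_F\le L\delta,\qquad L=6+\rho .\tag{13}$$

This uses only $I\preceq C_0\preceq2I$, so it also holds for $\mathcal N(0,I)$ data.

**True clique.** The off-diagonal entries of $\Theta_0$ in the clique equal $-1/(2s)$. If $\delta\le1/8$, at most $4s^2\delta^2\le s^2/16$ of them are estimated as nonnegative. Thus $w^\top Zw\le-(s-1)+s/8\le-s/4$, and (13) gives

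$$L\delta\ge\lambda s/4-w^\top\Xi w .\tag{14}$$

Averaging over the signs and using Jensen's inequality, $\mathbb E(w^\top o)^4\le3\,\mathbb E(\sum_jw_j^2o_j^2)^2\le3$. Therefore $\mathbb E(w^\top x_t)^4\le12+3+3$, and

$$\mathbb E(w^\top\Xi w)^2\le18/T .\tag{15}$$

**False clique.** Let $\mathcal O$ be the event that some $o_t$ is nonzero. Then $\mathbb P(\mathcal O)\ge1-e^{-pT}\ge\frac12\min\{1,pT\}$. On $\mathcal O$, let $v$ be the first nonzero $o_t$, scaled to unit length. Since $|v^\top Zv|\le\|v\|_1^2=n$, if $\delta\le1/8$ then (13) gives

$$L\delta\ge v^\top\Xi v-\lambda n .\tag{16}$$

Condition on $o_1,\dots,o_T$, and put $\mu=T^{-1}\sum_t(v^\top o_t)^2$. We have $\mu\ge\mu_0:=a^2n/T$ and $\upsilon=\mu_0pT/N\le\mu/2$. The variables $v^\top x_t$ are conditionally independent Gaussians with means $v^\top o_t$ and variance $v^\top C_0v-\upsilon\le2$. So $v^\top\Xi v$ has conditional mean $\mu-\upsilon\ge\mu/2$ and conditional variance at most $8(\mu+1)/T$. Chebyshev's inequality and the monotonicity of $(\mu+1)/\mu^2$ give

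$$\mathbb P\big(v^\top\Xi v<\mu_0/4\ \big|\ \mathcal O\big)\le\frac{128(\mu_0+1)}{T\mu_0^2}.\tag{17}$$

**Part (a).** Here $\lambda\ge256/\sqrt T$, because $c_0,\nu\ge16$. It suffices to obtain each of the three terms separately.

For $N/T$, take $\mathcal N(0,I)$ data and let $Y=\|\Xi_{\mathcal D}\|_F^2$. The moments of the chi-squared law give $\mathbb EY=2N/T$ and $\mathbb EY^2\le60N^2/T^2$. By the Paley–Zygmund inequality, $Y\ge N/T$ with probability at least $1/60$. The diagonal of (13) gives $\delta\ge\min\{1/8,\sqrt Y/L\}$, so $\mathbb E\delta^2\gtrsim\min\{1,N/T\}$.

For $S\lambda^2$, use the construction with any $a$ and $n$. By (15), $w^\top\Xi w\le\lambda s/8$ with probability at least $1/2$. Then (14) gives $\mathbb E\delta^2\gtrsim\min\{1,S\lambda^2\}$. This also settles part (a) when $\lambda>1$.

For $\varphi(\lambda)$ with $\lambda\le1$, take $a^2=8\lambda T$ and $n=\min\{N,\lceil1/\lambda\rceil\}$. With $b=\min\{1,N\lambda\}$, we have $b\le\lambda n\le2b$ and $\mu_0=8\lambda n$. The right side of (17) is at most $16/(T\lambda)+2/(T\lambda^2)\le1/2$. By (16), $\delta\ge\min\{1/8,b/L\}$ with probability at least $\mathbb P(\mathcal O)/2$. Therefore

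$$\mathbb E\delta^2\gtrsim b^2\min\Big\{1,\frac{NT}{na^q}\Big\}\gtrsim\min\{b^2,\varphi(\lambda)\}.$$

If $b=1$, this is the desired bound. If $b<1$, then $\varphi(\lambda)=b^2T(\lambda T)^{-q/2}\le b^2$, so the minimum equals $\varphi(\lambda)$.

**Part (b).** Take $n=s$ and $a^2=\max\{4,20T/s\}$. Then $\mu_0\ge20$, and the assumption on $T$ gives

$$pT\ge\min\big\{2^{-q}T,\ N/2,\ 20^{-q/2}N(s/T)^{q/2-1}\big\}\to\infty .$$

By (15) and (17), with probability tending to one the event $\mathcal O$ occurs, $v^\top\Xi v\ge5$, and $w^\top\Xi w\le1/2$. This event does not involve $\lambda$. On it, for every $\lambda\ge0$, either $\delta>1/8$, or (14) and (16) give

$$L\delta\ge\max\{\lambda s/4-1/2,\ 5-\lambda s\}\ge1/2 .$$

In both cases $\delta\ge1/(2L)$.

**Part (c).** We use the following packing result [14, Lemma 4.10]. For integers $1\le d\le K/4$, there is a set $\Omega\subset\{0,1\}^K$ of vectors with $d$ ones, with pairwise Hamming distances above $d/2$, and with $\log|\Omega|\ge0.233\,d\log(K/d)$.

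We apply it to two sets of matrix positions:

- the $K=N$ diagonal positions, with $d=\lfloor N/4\rfloor$;
- the $K=\binom N2$ symmetric off-diagonal pairs, with $d=\min\{\lfloor S/2\rfloor,\lfloor K/4\rfloor\}$.

In both cases $|\Omega|\ge3$, because $N\ge16$. Let $U_\omega$ be the symmetric binary matrix encoded by $\omega\in\Omega$, and set

$$\Theta_\omega=I+\varepsilon U_\omega,\qquad\varepsilon^2=c'\min\{1/d,\ \log(K/d)/T\}.$$

For $c'\le1/8$ we have $\|\varepsilon U_\omega\|_F\le1/2$, so $\mathcal N(0,\Theta_\omega^{-1})\in\mathcal P_q$. The Kullback–Leibler divergence of $T$ such samples from $T$ standard Gaussian samples is at most $T\|\varepsilon U_\omega\|_F^2\le2c'd\log(K/d)$. Distinct matrices $\Theta_\omega$ are at squared distance at least $\varepsilon^2d/2$.

For a small absolute constant $c'$, Fano's inequality gives a worst-case risk of order at least $\min\{1,d\log(K/d)/T\}$. The two choices give $\min\{1,N/T\}$ and $\min\{1,S\ell/T\}$, up to constants. Taking the larger proves (c). $\blacksquare$

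## Appendix D. Proof of Proposition 1

**Construction.** Let $a=T^2$. Take i.i.d. symmetric entries with modulus $a$ with probability $a^{-q}$, and modulus $b$ otherwise, where $b^2=(1-a^{2-q})/(1-a^{-q})\le1$. They have unit variance and $q$-th moment at most $2$.

Call a node *clean* if none of its entries has modulus $a$. Call it a *$t$-hub* if its only such entry is in sample $t$. A node is a $t$-hub with probability at least $a^{-q}/2$, and $Na^{-q}\ge T$. Hence every $t$ has a hub $j_t$, except with probability at most $Te^{-T/2}$. The expected fraction of nodes that are not clean is at most $T^{1-2q}$. So, with probability tending to one, all hubs exist and at least $N/2$ nodes are clean. We work on this event.

**Null vectors.** Let $U\in\mathbb R^{T\times T}$ have the observations of node $j_t$ as its $t$-th column. Its diagonal entries have modulus $a$, and the others have modulus at most $1$. Thus $\|Uz\|_1\ge(T^2-T)\|z\|_1$ for all $z$, and $U$ is invertible.

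The observation vector of a clean node $j$ has $\ell_1$ norm at most $T$. It therefore equals $Uz$ for some $z$ with $\|z\|_1\le2/T\le1$. The vector $v=e_j-\sum_tz_te_{j_t}$ satisfies $Cv=0$ and $v_j=1$.

**Final bound.** With $\rho=0$ and no spectral constraint, stationarity gives $\hat\Theta^{-1}=C+\lambda Z$, where $Z_{\mathcal D}=0$ and $\|Z\|_\infty\le1$. Therefore

$$v^\top\hat\Theta^{-1}v=\lambda v^\top Zv\le\lambda\big((1+\|z\|_1)^2-1\big)\le6\lambda/T .$$

By Cauchy–Schwarz, $1=v_j^2\le\hat\Theta_{jj}\,v^\top\hat\Theta^{-1}v$. Hence $\hat\Theta_{jj}\ge T/(6\lambda)$ for every clean node $j$. $\blacksquare$
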